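# Deep Model Predictive Control with Arbitrarily Large Linear Reconstruction Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the output-layer update of Deep MPC regulates the state although the network is far from approximating the uncertainty. We consider a stable linear nominal loop with $d$ states, a linear reconstruction error, and no active constraints or weight projection. The last hidden layer contains $n$ linear neurons among arbitrary others. A subspace test separates two behaviors. If the test is passed, every trajectory with bounded features converges, however large the error. If it fails, the error gain tolerated for all choices of the other neurons has exact order $1/\sigma$, where $\sigma$ bounds the features. For controllable loops, the test is passed generically if and only if $n\ge d-q+1$, where $q$ is the largest geometric multiplicity of a nominal closed-loop eigenvalue. We also prove that a bias and two fixed neurons globally regulate the unconstrained plant $x_{t+1}=u_t+Jx_t$ for almost every $J$, in every dimension. A local version covers nonlinear plants with constraints and projection, using a modified normalization unless the nominal linearization is deadbeat.

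## 1 Introduction

A network in a feedback loop rarely represents the uncertainty that it should cancel. The Deep MPC of Mishra, Gasparino, Velasquez and Chowdhary [1] pairs tube MPC with a network whose output layer follows a normalized gradient law. Their convergence theorem assumes that the reconstruction error satisfies $\|\varepsilon(x)\|\le\beta\|x\|^2$, with $\beta$ below a threshold inversely proportional to the feature bound $\sigma$. The network must therefore reproduce the Jacobian of the uncertainty at the origin. With fewer than $d$ fixed differentiable neurons, this fails for almost every Jacobian.

Related guarantees also need an accurate model. Hayakawa, Haddad and Hovakimyan [2] use a linear small-gain bound on the error. Köhler's adaptive MPC [3] admits large parametric uncertainty, but treats whatever lies outside the parametrization as a disturbance. Undermodelling can cause instability and complicated dynamics [4, 5]. Universal controllers [6] need no accurate model, but they search over gains instead of following a prediction error.

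Our goal is to find how far the accuracy requirement can be relaxed for the gradient law itself. For linear loops and linear errors, without active constraints or projection, we obtain a dichotomy. The tolerated error gain is either infinite or, in the worst case over the remaining neurons, of order $1/\sigma$ (Theorems 1 and 2). We then find the exact number of linear neurons that generically puts a controllable loop in the first case (Theorem 3). This number can be one in every dimension. To our knowledge, neither the dichotomy nor this threshold was known.

Several ingredients are classical. The energy inequality for normalized gradient laws is found in [7] and [1, Lemma 1], and normalization with memory goes back to [8]. Weightings used only in the analysis [9] and triangular factorizations [10] appear in multivariable adaptive control, where they deal with an unknown input gain. Our subspace recursion is in the style of geometric control [11]. One step of the lower bound uses a separation argument of the kind used for scaled small-gain conditions [12].

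We describe the setting in §2, state the results in §3, give examples in §4 and conclude in §5. Auxiliary results and all proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_{\ell^2}^2=\sum_{t\ge0}\|y_t\|^2$. A matrix is Schur if its spectral radius is below one. "Almost every" refers to Lebesgue measure.

## 2 Problem setup

The plant and controller of [1] are
$$x_{t+1}=f(x_t)+g(x_t)\big(u_t+h(x_t)\big),\qquad u_t=u_t^m+u_t^a,\qquad u_t^a=-K_t^\top\phi_t. \tag{1}$$
Here $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, $g$ has rank $m$, and $h$ is unknown. The MPC supplies $u_t^m$. We take its reference to be zero, as it is in [1] after finitely many steps. The vector $\phi_t$ is the output of the last hidden layer, and its first entry is $1$.

The error $e_t:=h(x_t)-K_t^\top\phi_t$ can be computed once $x_{t+1}$ is measured. For $0<\theta<1$, the update is
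$$K_{t+1}=K_t+\frac{\theta}{\rho_t^2}\,\phi_te_t^\top. \tag{2}$$
In [1], $\rho_t=\|\phi_t\|$, which we call *standard normalization*. We also consider *peak normalization*, $\rho_t=\max_{s\le t}\|\phi_s\|$. In both cases $\rho_t\ge1$.

The algorithm of [1] also projects the $i$th column of $K_{t+1}$ onto a ball of radius $\bar W_i$. Theorems 1–3 omit this projection and the constraints. Theorem 4 restores both.

**Assumption 1.**

- (a) The nominal loop is linear: $f(x_t)+g(x_t)u_t^m=Ax_t$ and $g\equiv B$, with $A$ Schur.
- (b) The features are $\phi_t=(1,Cx_t,\zeta_t)$ with $C\in\mathbb R^{n\times d}$. The outputs $\zeta_t$ of the other neurons are arbitrary and may be absent.
- (c) The reconstruction error is linear: $h(x_t)=W^{*\top}\phi_t+Jx_t$ for constant matrices $W^*$ and $J$.

Since $\zeta_t$ is arbitrary, the other neurons may be retrained in any manner. After renaming $K_t-W^*$ as $K_t$, the closed loop consists of (2) and
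$$x_{t+1}=Ax_t+Be_t+w_t,\qquad e_t=Jx_t-K_t^\top\phi_t+v_t. \tag{3}$$
Assumption 1 gives $v=w=0$. We include these perturbations for the nonlinear extension.

## 3 Tolerance of the update law

For a subspace $U\subseteq\mathbb R^m$, let $\mathcal R(U):=\sum_{i=0}^{d-1}A^iBU$ be the subspace reachable with inputs in $U$. Define
$$U_0:=\mathbb R^m,\qquad U_{k+1}:=J\big(\mathcal R(U_k)\cap\ker C\big). \tag{4}$$
The recursion is monotone. Hence $U_0\supseteq U_1\supseteq\cdots$ and $U_{m+1}=U_m$.

**Definition 1.** The neurons $C$ *resolve* $J$ if $U_m=\{0\}$.

This property is unchanged when $J$ is multiplied by a nonzero scalar. For a controllable loop, $Jx$ is representable by the neurons $Cx$ exactly when $U_1=\{0\}$. Definition 1 allows $m$ steps instead of one.

**Theorem 1.** *Consider (2)–(3), and suppose that $C$ resolves $J$. Assume that one of the following holds for a constant $L$:*

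- (i) *the normalization is peak, and $\|\phi_t\|\le L(1+\max_{s\le t}\|x_s\|)$;*
- (ii) *the normalization is standard, and $\|\phi_t\|\le L$;*
- (iii) *the normalization is standard, $A$ is nilpotent, and $\|x_t\|/L\le\|\phi_t\|\le L(1+\|x_t\|)$.*

*If $\|x_0\|,\|K_0\|_F,\|v\|_{\ell^2},\|w\|_{\ell^2}\le R$, then*
$$\|x\|_{\ell^2}\le\Gamma,\qquad \|e\|_{\ell^2}\le\Gamma,\qquad \sup_t\|K_t\|_F\le\Gamma,$$
*where $\Gamma$ depends only on $A,B,C,J,\theta,L,R$. In particular, $x_t\to0$.*

There is no restriction on $\|J\|$. Cases (i) and (iii) are global and assume no bound on the trajectory.

The mechanism is a cascade that the controller does not know. The components of $e_t$ orthogonal to $U_1$ are learned first. This drives the state towards $\mathcal R(U_1)$. On that subspace the neurons can represent the components orthogonal to $U_2$, and so on.

When the test fails, a small-gain condition cannot be avoided.

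**Theorem 2.** *Suppose that $C$ does not resolve $J$. Consider (2)–(3) with $v=w=0$ and with $\lambda J$, $\lambda>0$, in place of $J$. Put $\kappa=\sigma$ for standard normalization and $\kappa=1$ for peak normalization. There are $c_1,c_2,\sigma_0>0$ and an integer $p$, independent of $\lambda$ and $\sigma$, such that for all $\sigma\ge\sigma_0$:*

- (i) *If $\lambda\kappa\le c_1$, every trajectory with $\sup_t\|\phi_t\|\le\sigma$ has $\|x\|_{\ell^2}<\infty$.*
- (ii) *If $\lambda\kappa\ge c_2$, then for every $\delta>0$ there is a fixed, bounded, continuous, piecewise linear map $\zeta:\mathbb R^d\to\mathbb R^p$ for which the loop with $\zeta_t=\zeta(x_t)$ has a periodic trajectory with nonconstant state. Along it, $\|\phi_t\|\le\sigma$ and $\|x_t\|+\|K_t\|_F\le\delta$.*

Part (i) is the usual small-gain estimate, and part (ii) is the matching lower bound. For standard normalization and unresolved linear errors, the factor $1/\sigma$ seen in [1] thus has the right order. Peak normalization removes this factor.

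The orbits in (ii) are arbitrarily small, so they persist when inactive constraints and projection are present. The uncertainty and the linear neurons can also be cut off away from the origin, to make them bounded as in [1].

We next count the linear neurons needed to pass the test. Let
$$q:=\max_{z\in\mathbb C}\dim\ker(zI-A).$$

**Theorem 3.** *Let $(A,B)$ be controllable.*

- (i) *If $n\ge d-q+1$, then $C$ resolves $J$ for almost every $(C,J)\in\mathbb R^{n\times d}\times\mathbb R^{m\times d}$.*
- (ii) *If $n\le d-q$, then for every $C$, almost every $J$ is unresolved.*

So $d-q+1$ random, untrained linear neurons give infinite tolerance for almost every $J$, and no choice of fewer does. For $q=m$, the count coincides with Kimura's sufficient condition $n+m>d$ for static pole assignment [13]. That result chooses a gain for a known plant, whereas here the gain is produced by (2).

Finally, we return to the nonlinear, constrained system (1).

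**Assumption 2.** For $x$ near $0$ and $u^a$ near $-h(0)$, the MPC is feasible and its output is a function $u^m(x)$ of $x$ alone. The map $F(x):=f(x)+g(x)u^m(x)$ vanishes at $0$ and is differentiable there, with Schur Jacobian $A$. The map $g$ is continuous, with $B=g(0)$. The map $h$ is differentiable at $0$, with $J=Dh(0)$ and $|h_i(0)|<\bar W_i$.

The conditions on the MPC hold for a stabilizing MPC with linear nominal dynamics whose constraints are inactive at the equilibrium. Let $K^\circ$ have first row $h(0)^\top$ and all other rows zero.

**Theorem 4.** *Let Assumption 2 hold, and suppose that $C$ resolves $J$. There are $\Gamma,\eta_0>0$ and a saturation level such that the following holds for $0<\eta\le\eta_0$. Run (1)–(2) with projection, peak normalization and the fixed features $\phi(x)=(1,\operatorname{sat}(Cx/\eta))$. If $\|x_0\|\le\eta$ and $\|K_0-K^\circ\|_F\le\eta$, then $\|x\|_{\ell^2}\le\Gamma\eta$ and the projection is never active.*

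*If $A$ is nilpotent, the same holds with standard normalization after adding the neuron $\operatorname{sat}(\|x\|_1/\eta)$.*

The result is local, and its constants depend on the plant. However, the initial weights need no information about $J$, and the uncompensated linearization $A+BJ$ may be arbitrarily unstable.

## 4 Examples

**A fully actuated plant.** Let $x_{t+1}=u_t+Jx_t$ in $\mathbb R^d$, without constraints or projection. Then $u^m=0$, $A=0$ and $B=I$. Let $Cx=x^{(1)}$ be the first coordinate.

A nonzero subspace with $U=J(U\cap\ker C)$ lies in $\ker C$, by counting dimensions, and is therefore $J$-invariant. Hence $C$ resolves $J$ whenever $(C,J)$ is observable, which holds for almost every $J$. By Theorem 1(iii), standard normalization with the fixed features
$$\phi(x)=\big(1,\;x^{(1)},\;\|x\|_1\big)$$
gives $x_t\to0$ from every initial state and every initial weight. With peak normalization, $(1,x^{(1)})$ suffices.

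For instance, let $d\ge2$ and let $J$ be $\lambda$ times the cyclic shift, with $\lambda>0$. The features are even on $\ker C$, while $Jx$ is odd. So for *every* choice of output weights and every $x\in\ker C$, the reconstruction error at $x$ or at $-x$ is at least $\lambda\|x\|$. Convergence nevertheless holds for all $\lambda$.

**Coupled wing-rock axes.** Take $m$ copies of the two-state nominal wing-rock model of [1], with the same stabilizing MPC weights on each. Let the uncertainty couple all axes. Near the origin, $A=I_m\otimes A_1$, so $d=2m$ and $q=m$. Representing a generic Jacobian takes $2m$ fixed linear neurons, whereas resolving it takes exactly $m+1$. For a single axis, or any loop with $q=1$, there is no saving.

## 5 Conclusion

For linear nominal loops and linear reconstruction errors, the recursion (4) decides whether the unprojected Deep MPC update needs any accuracy assumption. The tolerance is either infinite or of the order given by the small-gain argument.

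Our transient bounds can be very large, and the nonlinear result is local. The lower bound chooses the additional neurons adversarially, so it limits guarantees that, like the one in [1], do not depend on how the hidden layers are trained. We do not know whether the threshold $d-q+1$ is always necessary when those neurons are absent.

## References

1. P. K. Mishra, M. V. Gasparino, A. E. B. Velasquez, G. Chowdhary. Deep model predictive control. arXiv:2302.13558, 2023.
2. T. Hayakawa, W. M. Haddad, N. Hovakimyan. Neural network adaptive control for a class of nonlinear uncertain dynamical systems with asymptotic stability guarantees. *IEEE Trans. Neural Networks* 19, 2008.
3. J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.
4. C. Rohrs, L. Valavani, M. Athans, G. Stein. Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. *IEEE Trans. Automat. Control* 30, 1985.
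5. I. Mareels, R. Bitmead. Non-linear dynamics in adaptive control: chaotic and periodic stabilization. *Automatica* 22, 1986.
6. B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems Control Lett.* 6, 1985.
7. G. Goodwin, P. Ramadge, P. Caines. Discrete-time multivariable adaptive control. *IEEE Trans. Automat. Control* 25, 1980.
8. B. Egardt. *Stability of Adaptive Controllers.* Springer, 1979.
9. I. Barkana, M. Teixeira, L. Hsu. Mitigation of symmetry condition in positive realness for adaptive control. *Automatica* 42, 2006.
10. A. Imai, R. Costa, L. Hsu, G. Tao, P. Kokotović. Multivariable adaptive control using high-frequency gain matrix factorization. *IEEE Trans. Automat. Control* 49, 2004.
11. W. M. Wonham. *Linear Multivariable Control: A Geometric Approach.* Springer, 1985.
12. A. Megretski, S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* 3, 1993.
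13. H. Kimura. Pole assignment by gain output feedback. *IEEE Trans. Automat. Control* 20, 1975.
14. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

# Appendix

## A Stability

Let $P_k$ and $Q_k$ be the orthogonal projectors onto $U_k^\perp$ and $\mathcal R(U_k)^\perp$, respectively. For a sequence $y$, put
$$[y]_T:=\sum_{t=0}^T\|y_t\|^2/\rho_t^2 .$$

**Lemma 1.** *Consider (2)–(3) with $\|x_0\|,\|K_0\|_F,\|v\|_{\ell^2},\|w\|_{\ell^2}\le R$. There is $c=c(A,B,C,J,\theta,R)$ such that, for all $T$:*

- (i) *$[P_{k+1}e]_T+\|K_{T+1}P_{k+1}\|_F^2\le c+c\,[Q_kx]_T$ for $0\le k<m$;*
- (ii) *if $\rho_s\le\kappa\rho_t$ for all $s\le t$, then $[Q_kx]_T\le c+c\,\kappa^2[P_ke]_T$ for $0\le k\le m$.*

## B Periodic trajectories

To prove Theorem 2(ii), we first choose the errors and then build features that produce them.

Let $Z\in\mathbb R^{p\times r}$ have rows $z_0^\top,\dots,z_{p-1}^\top$. Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}Z)^\perp$. Call $Z$ *spread* if it has rank $r$ and $\Pi_{tt}>8/9$ for all $t$. This is an open condition.

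**Lemma 2.** *On the spread matrices there is a smooth map $Z\mapsto G(Z)$ such that $G$ is symmetric, has unit diagonal, and satisfies $GZ=0$ and $G\succeq\Pi/2$.*

Now suppose that $U_m\ne\{0\}$. Let the columns of $V\in\mathbb R^{m\times r}$ be a basis of $U_m$, and put $X:=\mathcal R(U_m)$. Time indices in this construction are taken modulo $p$.

Given a set $H$ of times and a number $\mu$, put $b_t=\mu$ for $t\in H$ and $b_t=1$ otherwise. Let $x_t\in X$ be the unique $p$-periodic solution of
$$x_{t+1}=Ax_t+b_tBVz_t .$$
Define the polynomial map
$$\mathcal F(Z,\mu):=\sum_{t\in H}\begin{bmatrix}1\\x_t\end{bmatrix}z_t^\top+\mu\sum_{t\notin H}\begin{bmatrix}1\\x_t\end{bmatrix}z_t^\top .$$
Its values lie in the space $\mathcal E$ of matrices with $r$ columns in $\mathbb R\times X$.

**Lemma 3.** *For each $\mu_0\in\{0,1\}$ there are $p$, $H$ and a spread matrix $Z_0$ such that:*

- (i) *$\mathcal F(Z_0,\mu_0)=0$, and $\partial_Z\mathcal F(Z_0,\mu_0)$ maps onto $\mathcal E$;*
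- (ii) *the states $x_0,\dots,x_{p-1}$ are distinct for all $(Z,\mu)$ near $(Z_0,\mu_0)$ with $\mu>0$.*

## C Proofs

**Proof of Lemma 1.** Let $P$ be an orthogonal projector and $W$ a constant matrix. Put
$$\tilde K_t=K_tP-W,\qquad \xi_t=P(Jx_t+v_t)-W^\top\phi_t .$$
Then $\tilde K_t^\top\phi_t=\xi_t-Pe_t$ and $\tilde K_{t+1}=\tilde K_t+\theta\rho_t^{-2}\phi_t(Pe_t)^\top$. Since $\|\phi_t\|\le\rho_t$,
$$\begin{aligned}\|\tilde K_{t+1}\|_F^2-\|\tilde K_t\|_F^2&\le\theta\rho_t^{-2}\big(2(Pe_t)^\top(\xi_t-Pe_t)+\theta\|Pe_t\|^2\big)\\&\le\theta\rho_t^{-2}\big(\|\xi_t\|^2-(1-\theta)\|Pe_t\|^2\big).\end{aligned}$$
Summation gives
$$(1-\theta)[Pe]_T+\theta^{-1}\|\tilde K_{T+1}\|_F^2\le\theta^{-1}\|\tilde K_0\|_F^2+[\xi]_T. \tag{5}$$

(i) By (4), $P_{k+1}J$ vanishes on $\ker C\cap\ker Q_k$. Hence $P_{k+1}J=M_kC+N_kQ_k$ for some matrices $M_k,N_k$. Take $P=P_{k+1}$ and $W^\top=[\,0\;\;M_k\;\;0\,]$. Then $\xi_t=N_kQ_kx_t+P_{k+1}v_t$, and (5) gives the claim.

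(ii) Since $Q_kA^iB$ vanishes on $U_k$ for every $i$,
$$Q_kx_t=Q_kA^tx_0+\sum_{s<t}Q_kA^{t-1-s}(BP_ke_s+w_s). \tag{6}$$
Divide by $\rho_t$ and use $1/\rho_t\le\min\{1,\kappa/\rho_s\}$. As $\sum_i\|A^i\|<\infty$, Young's convolution inequality gives the claim. ∎

**Proof of Theorem 1.** Below, $c$ denotes constants that depend only on the listed data. We have $P_0=0$, $P_m=I$ and $Q_m=I$.

In cases (i) and (ii), Lemma 1(ii) applies with $\kappa=1$ and $\kappa=L$, respectively. Alternating the two parts of Lemma 1 yields
$$[x]_\infty+[e]_\infty+\sup_t\|K_t\|_F^2\le c. \tag{7}$$
This proves case (ii), where $\rho_t\le L$.

For the other cases, put $\alpha_t=\|x_{t+1}\|^2/\rho_t^2$. By (3),
$$\sum_{t\le T}\alpha_t\le c\,(1+[x]_T+[e]_T). \tag{8}$$

*Case (i).* Let $\nu_t^2=1+\max_{s\le t}\|x_s\|^2$. Then $\rho_t\le c\nu_t$, so
$$\nu_{t+1}^2\le\nu_t^2+\|x_{t+1}\|^2\le\nu_t^2(1+c\alpha_t). \tag{9}$$
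By (7) and (8), $\sum_t\alpha_t\le c$. Thus $\nu_t$ and $\rho_t$ are bounded, and (7) gives the result.

*Case (iii).* Now let $\nu_t^2=1+\|x_t\|^2$. Then $\nu_t/c\le\rho_t\le c\nu_t$, and (9) still holds. Let
$$\Delta_T:=\sum_{t<T}\log^+(\nu_t/\nu_{t+1}),\qquad \log^+:=\max\{\log,0\}.$$
Call a sequence $y$ *negligible* if, for every $\epsilon>0$, we have $[y]_T\le c_\epsilon+\epsilon\Delta_T$ for all $T$. Here $c_\epsilon$ may depend only on $\epsilon$ and the data.

Suppose that $P_ke$ is negligible, and fix $M>1$. Call $t\ge d$ exceptional if $\nu_s>M\nu_t$ for some $s\in[t-d,t-1]$. Such a time has $\Delta_t-\Delta_{t-d}\ge\log M$. Hence there are at most $d\Delta_T/\log M$ exceptional times up to $T$.

Every term of $[Q_kx]_T$ is at most $L^2$. At a nonexceptional time $t\ge d$, equation (6) and $A^d=0$ give
$$\frac{\|Q_kx_t\|^2}{\rho_t^2}\le cM^2\sum_{s=t-d}^{t-1}\frac{\|P_ke_s\|^2+\|w_s\|^2}{\rho_s^2}.$$
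Therefore
$$[Q_kx]_T\le cM^2(1+[P_ke]_T)+c\,\Delta_T/\log M .$$
Choosing $M$ large, and then using negligibility of $P_ke$ with a sufficiently small $\epsilon$, shows that $Q_kx$ is negligible. For $k<m$, so is $P_{k+1}e$, by Lemma 1(i). By induction, $e$ and $x$ are negligible.

Now (8) and (9) give $\sum_{t<T}\log^+(\nu_{t+1}/\nu_t)\le c+\Delta_T/2$. Hence
$$\log\nu_T\le\log\nu_0+c-\Delta_T/2 .$$
The features are therefore bounded in terms of the data, and case (ii) applies. ∎

**Proof of Lemma 2.** Let $E_{ts}=\Pi_{ts}^2$. Row $t$ of $E$ sums to $\Pi_{tt}$, so
$$\|I-E\|_\infty=\max_t\,(1-\Pi_{tt})(1+2\Pi_{tt})<1/3 .$$
By the Neumann series, $y=E^{-1}\mathbf 1$ satisfies $\|y-\mathbf 1\|_\infty<1/2$. Put $G=\Pi\operatorname{diag}(y)\Pi$. Its diagonal is $Ey=\mathbf 1$, and the other properties are immediate. ∎

**Proof of Lemma 3.** *The case $\mu_0=1$.* Take $H=\emptyset$. For $\omega\in(0,\pi)\cap2\pi\mathbb Q$ and $a\in\mathbb C^r$, let
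$$\Psi(\omega,a):=\operatorname{Re}\big[(e^{i\omega}I-A)^{-1}BVaa^*\big].$$
We claim that these matrices generate, as a convex cone, all matrices with $r$ columns in $X$.

Otherwise, some nonzero $M$ in that space has $\operatorname{tr}(M^\top\Psi)\ge0$ for all of them. By continuity and conjugation, the Hermitian part of
$$\sum_{k\ge1}M^\top A^{k-1}BV\,e^{-ik\omega}$$
is then positive semidefinite for every real $\omega$. Its mean is zero, so it vanishes identically. Its Fourier coefficients give $M^\top A^{k-1}BV=0$ for all $k\ge1$. Thus $M=0$, a contradiction.

Choose finitely many $\Psi_j=\Psi(\omega_j,a_j)$ that generate the space as a cone. This property survives small perturbations, so we may take the $\omega_j$ distinct. Since $-\sum_j\Psi_j$ is in the cone, there are $s_j>0$ with $\sum_js_j^2\Psi_j=0$. Put
$$z_t=\sum_js_j\operatorname{Re}(a_je^{i\omega_jt}),$$
and let $p$ be ten times a common period of the sinusoids. Orthogonality gives
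$$\sum_tz_t=0,\qquad\sum_tx_tz_t^\top=\frac p2\sum_js_j^2\Psi_j=0 .$$
Varying the $s_j$ moves the lower block of $\mathcal F$ in every direction and keeps its first row zero. Adding a constant to all $z_t$ moves the first row in every direction. This proves (i).

If $Zy=0$ for a real $y$, then $a_j^*y=0$ and so $\Psi_jy=0$ for all $j$, which forces $y=0$. Thus $Z$ has rank $r$. Each row occurs at least ten times, so $1-\Pi_{tt}\le1/10$ and $Z$ is spread.

To obtain (ii), add a small nonzero sinusoid of frequency $2\pi/p$, and adjust the $s_j$ slightly to restore $\mathcal F=0$. Surjectivity and spreadness persist, and the phase of the new sinusoid does not affect $\mathcal F$. For $t\ne s$, the difference $x_t-x_s$ is a nonconstant analytic function of that phase. All but finitely many phases therefore give distinct states, and distinctness is an open condition.

*The case $\mu_0=0$.* Take $p=(d+1)(d+10)$, and let $H$ consist of the multiples of $d+1$. At $\mu=0$, the states are linear functions of $z'=(z_t)_{t\notin H}$ alone.

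There are $d$ free inputs between consecutive times in $H$, so the map $z'\mapsto(x_t)_{t\in H}$ is onto $X^H$. Hence, for almost every $z'$, any $\dim X+1$ of these states are affinely independent.

For almost every $z'$ we also have $x_{t+1}\ne x_{s+1}$ whenever $t\ne s$, unless $t,s\in H$ and $AX=\{0\}$. To see this, suppose first that $t\notin H$. The coefficient of $z_t$ in the difference is
$$(I-A^p)^{-1}(I-A^j)BV\ne0,\qquad j=(s-t)\bmod p .$$
The case $s\notin H$ is symmetric. If $t,s\in H$, the difference is $A(x_t-x_s)$, and $x_t-x_s$ ranges over $X$.

Consider a matrix whose $r$ columns are indicators of disjoint ten-element sets outside $H$. It exists because $r\le d$, and it is spread. Choose a nearby $z'$ with the two generic properties above.

Next choose small, pairwise distinct numbers $(\beta_t)_{t\in H}$ with $\sum_{t\in H}\beta_t(1,x_t)=0$. These exist unless every such dependence satisfies $\beta_t=\beta_s$ for some fixed pair $t\ne s$. In that event, an affine function on $X$ would equal $1$ at $x_t$ and $-1$ at $x_s$, and vanish at the other $d+8$ points. This contradicts affine independence.

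Set $z_t=\beta_t\bar z$ for $t\in H$, with a fixed $\bar z\ne0$. The resulting $Z_0$ is spread, and $\mathcal F(Z_0,0)=0$. The derivative in $(z_t)_{t\in H}$ is onto, because the vectors $(1,x_t)$, $t\in H$, span $\mathbb R\times X$. This proves (i).

Property (ii) follows by continuity, except when $t,s\in H$ and $AX=\{0\}$. In that case $x_{t+1}-x_{s+1}=\mu BV(z_t-z_s)$, which is nonzero for $Z$ near $Z_0$ and $\mu>0$. ∎

**Proof of Theorem 2.** (i) Let $\gamma=\sum_i\|A^iB\|$. Inequality (5) with $P=I$ and $W=0$, and the convolution estimate of Lemma 1(ii), give
$$(1-\theta)[e]_T\le c+\lambda^2\|J\|^2[x]_T,\qquad[x]_T\le c+2\kappa^2\gamma^2[e]_T .$$
Both sums are bounded if $\lambda\kappa\le c_1:=\sqrt{1-\theta}/(2\gamma\|J\|)$. Since $\rho_t\le\sigma$, the claim follows.

(ii) *Choice of the errors.* Since $U_m=J(X\cap\ker C)$, there is a matrix $\Xi$ with columns in $X$ such that $C\Xi=0$ and $J\Xi=V$. Let $G_-$ be the strictly lower triangular part of $G(Z)$, and put
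$$S(Z):=Z^\top(I+\theta G_-)Z .$$
By Lemma 3 and the implicit function theorem, there is $\tau_0\in(0,1)$ such that the equation
$$\mathcal F(Z,\mu)=\tau\begin{bmatrix}0\\\Xi\,S(Z)^\top\end{bmatrix} \tag{10}$$
has a spread solution with distinct states whenever $\mu>0$, $|\mu-\mu_0|\le\tau_0$ and $|\tau|\le\tau_0$.

For standard normalization, take $\mu_0=0$ and $\mu=2\sqrt p/\sigma$. For peak normalization, take $\mu=\mu_0=1$. In both cases put $\tau=\mu/\lambda$. These choices are admissible when $\sigma$ and $\lambda\kappa$ are at least $2\sqrt p/\tau_0$, which defines $\sigma_0$ and $c_2$. In both cases $\sigma\mu\ge2\sqrt p$.

Let $D=\operatorname{diag}(b_t)$, and let $\mathbf X$ have rows $x_t^\top$. Equation (10) reads
$$\mathbf 1^\top D^{-1}Z=0,\qquad\lambda\mathbf X^\top D^{-1}Z=\Xi S^\top .$$
Multiply the second identity by $C$ and by $J$. It follows that, for every $\epsilon>0$, the columns of
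$$\Phi_1:=\sigma^{-1}D^{-1}[\,\mathbf 1\;\;\epsilon\mathbf XC^\top]\quad\text{and}\quad Y:=\lambda D^{-1}\mathbf XJ^\top-(I+\theta G_-)ZV^\top$$
lie in $\operatorname{range}\Pi$.

*Choice of the features.* For small $\epsilon$ we have $\|\Phi_1\|_F^2\le2p/(\sigma\mu)^2\le1/2$. Hence $\Phi_1\Phi_1^\top\preceq\Pi/2\preceq G$, and we may define
$$\Phi:=\big[\,\Phi_1\;\;(G-\Phi_1\Phi_1^\top)^{1/2}\,\big].$$
Then $\Phi\Phi^\top=G$. Consequently, the rows $\varphi_t^\top$ of $\Phi$ are unit vectors, $\operatorname{range}\Phi=\operatorname{range}\Pi$, and the pseudo-inverse satisfies $\|\Phi^\dagger\|\le\sqrt2$.

Put $\phi_t:=\sigma b_t\varphi_t$. This vector has the form $(1,C\epsilon x_t,\zeta_t)$ and has norm $\sigma b_t\le\sigma$. In the peak case all these norms equal $\sigma$. Thus $\rho_t=\sigma b_t$ in both cases.

The points $\epsilon x_t$ are distinct. For large $M$, the map
$$\zeta(x):=\sum_t\zeta_t\max\{0,\,1-M\|x-\epsilon x_t\|_1\}$$
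therefore satisfies $\zeta(\epsilon x_t)=\zeta_t$ and is bounded by $\sigma$.

*Verification.* For $0\le t\le p$, define
$$K_t:=\frac\epsilon\sigma\Big(\Phi^\dagger Y+\theta\sum_{s<t}\varphi_sz_s^\top V^\top\Big).$$
For $t<p$, the row vector $\phi_t^\top K_t$ is $\epsilon b_t$ times row $t$ of $Y+\theta G_-ZV^\top$. Hence
$$K_t^\top\phi_t=\lambda J(\epsilon x_t)-\epsilon b_tVz_t .$$
The error at the state $\epsilon x_t$ is thus $e_t=\epsilon b_tVz_t$. It moves the state to $\epsilon x_{t+1}$, and (2) moves $K_t$ to $K_{t+1}$. Finally, $K_p=K_0$ because $\Phi^\top Z=0$.

The trajectory is periodic. Its states and weights are $O(\epsilon)$, so a small $\epsilon$ meets the bound $\delta$. ∎

**Proof of Theorem 3.** (i) Let $z$ be an eigenvalue of geometric multiplicity $q$. After complexification, $\mathcal R(U)\subseteq BU+\operatorname{range}(A-zI)$. For $\dim U=k$, this gives
$$\dim\mathcal R(U)\le k+d-q\le k+n-1 .$$

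Suppose that $J$ is unresolved, and let $U=U_m$ have dimension $k\ge1$. Since $U=J(\mathcal R(U)\cap\ker C)$, there is a $k$-dimensional subspace $N\subseteq\mathcal R(U)$ with
$$CN=\{0\},\qquad JN\subseteq U. \tag{11}$$

We use two standard facts about semialgebraic sets [14]. Projections do not increase dimension. If a set projects into a set of dimension $a$ with fibres of dimension at most $b$, then it has dimension at most $a+b$.

The pairs of $k$-dimensional subspaces $(U,N)$ with $N\subseteq\mathcal R(U)$ form a semialgebraic set of dimension at most $k(m-k)+k(n-1)$. For each pair, (11) imposes $kn+k(m-k)$ independent linear conditions on $(C,J)$. The unresolved pairs with this $k$ therefore lie in a semialgebraic set of codimension at least $k$, which has measure zero.

(ii) Let $N\in\mathbb R^{d\times q}$ have independent columns in $\ker C$. For each eigenvalue $z$, let the rows of $Y_z$ be a basis of the left eigenspace. There are at most $q$ rows, and $Y_zB$ has full row rank by the Hautus controllability test.

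Hence $Y_zBV$ has full row rank for almost every $V\in\mathbb R^{m\times q}$. By the same test, $(A,BV)$ is controllable for almost every $V$. The linear map $J\mapsto JN$ is onto, so $(A,BJN)$ is controllable for almost every $J$.

For such $J$, the subspace $U=\operatorname{range}(JN)$ is nonzero and has $\mathcal R(U)=\mathbb R^d$. Thus $U\subseteq J(\mathcal R(U)\cap\ker C)$. Induction gives $U\subseteq U_k$ for every $k$. ∎

**Proof of Theorem 4.** Take $\Gamma$ from Theorem 1 with $R=1$. Use case (i) with features $(1,Cx)$, or case (iii) with features $(1,Cx,\|x\|_1)$. Set the saturation level to $(\|C\|+\sqrt d)\Gamma$.

Put $\bar x=x/\eta$, $\bar e=e/\eta$ and $\bar K=(K-K^\circ)/\eta$. While saturation and projection are inactive and the MPC output is $u^m(x_t)$, these variables satisfy (2)–(3) with
$$v_t=\frac{h(x_t)-h(0)-Jx_t}{\eta},\qquad w_t=\frac{F(x_t)-Ax_t+(g(x_t)-B)e_t}{\eta}.$$
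By Assumption 2, the following hold for all sufficiently small $\eta$:

- (a) If $\|\bar x_t\|\le\Gamma$, no neuron saturates and $\|v_t\|\le\|\bar x_t\|/\Gamma$.
- (b) If also $\|\bar e_t\|\le\Gamma$, then $u_t^a=e_t-h(x_t)$ is near $-h(0)$, the MPC output is $u^m(x_t)$, and $\|w_t\|\le(\|\bar x_t\|+\|\bar e_t\|)/(2\Gamma)$.
- (c) The projection does not alter a weight with $\|\bar K\|_F\le\Gamma$.

We show by induction on $T$ that $(\bar x_t,\bar K_t)_{t\le T}$ follows (2)–(3), with $(v_t)_{t<T}$ and $(w_t)_{t<T}$ of $\ell^2$ norm at most one. This is trivial for $T=0$.

Assume it for $T$, and extend the perturbations by zero. Theorem 1 gives $\sum_{t\le T}\|\bar x_t\|^2\le\Gamma^2$. By (a), no neuron saturates at time $T$, and $(v_t)_{t\le T}$ has norm at most one.

Apply Theorem 1 again with $v_T$ included. It gives $\sum_{t\le T}\|\bar e_t\|^2\le\Gamma^2$, and it bounds the unprojected $\bar K_{T+1}$ by $\Gamma$. By (b) and (c), the next step follows (2)–(3), and $(w_t)_{t\le T}$ has norm at most one. This completes the induction. Letting $T\to\infty$ gives $\|x\|_{\ell^2}\le\Gamma\eta$. ∎
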